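# Fast active testing of simulators in reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents are often trained in a simulator whose agreement with the real environment has to be checked from data. We study how many episodes it takes to decide whether two episodic Markov decision processes coincide, or whether some policy produces trajectory distributions that are $\varepsilon$ apart. With $S$ states, $A$ actions and horizon $H$, learning the environment answers the question in about $HS^2A/\varepsilon^2$ episodes. We show that the $1/n$ bonuses of reward-free exploration lead to faster tests. When the transitions of the simulator are known, the optimal number of episodes at confidence $1-\delta$ is $\Theta\big(HSA(\sqrt{S\log(1/\delta)}+\log(1/\delta))/\varepsilon^2\big)$, with no hidden logarithm. When the simulator is itself a black box, the optimal number in Hellinger distance is $\widetilde\Theta(HS^{7/4}A/\varepsilon^2)$, provided that $H\le S^{3/4}$ and $\varepsilon$ is small. The second test has to explore an environment with too few samples to estimate its transitions.

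## 1 Introduction

In reinforcement learning (RL), policies are commonly designed in a simulator and then run in the environment that it imitates. The policies and rewards of interest are rarely known in advance, so the simulator should be right for all of them. In this work, we study how to check this from as few episodes as possible. The environment is an episodic *Markov decision process* (MDP), accessible only through trajectories from a fixed initial state. A faulty transition may be hard to reach, and small faults may add up along an episode.

One solution is to learn the environment by *reward-free exploration* (Jin et al., 2020) and then compare. The RF-Express algorithm of Ménard et al. (2021) estimates the value of every policy for every reward to accuracy $H\varepsilon$ in $\widetilde O(HS^2A/\varepsilon^2)$ episodes. This rate is optimal for reward-free exploration (Ridel and Cohen, 2026). To our knowledge, no faster test was known. We give faster tests in two settings, *identity testing* and *closeness testing*.

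Both rest on the key idea of Ménard et al. (2021). The divergence between two trajectory distributions is controlled by an expected sum of one-step divergences, each of order $\kappa/n$ after $n$ visits. Exploring with $1/n$ bonuses for $K$ episodes makes this sum about $\kappa HSA/K$ for all policies at once. For an estimated transition, $\kappa$ is of order $S$. Our starting point is that a transition that has *passed a test* satisfies a bound of the same form with a smaller $\kappa$.

**Identity testing.** Here the transitions of the simulator are known. For one distribution on $S$ points, the optimal sample size is of order $\sqrt S/\varepsilon^2$ (Paninski, 2008; Daskalakis, Kamath and Wright, 2018). Diakonikolas et al. (2018) found its dependence on the confidence in total variation.

Tests also exist for Bayesian networks (Canonne et al., 2017; Daskalakis and Pan, 2017) and for symmetric or ergodic Markov chains (Daskalakis, Dikkala and Gravin, 2018; Wolfer and Kontorovich, 2020). These testers are passive. Acharya et al. (2018) test causal models under all interventions, but they may set any variable and so need not explore. For MDPs, Duan et al. (2021) detect one model in a finite known list, and Ariu et al. (2025) test the value of one policy.

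We propose ID-Sieve, which has $\kappa$ of order $\sqrt S$ and is optimal up to a constant factor.

**Closeness testing.** Here both MDPs can only be sampled, as when the simulator is a program. For two distributions, the optimal sample sizes are due to Chan et al. (2014) in total variation and to Diakonikolas and Kane (2016) in Hellinger distance.

For MDPs, there is now no model in which to plan the exploration. RF-Express plans in an empirical model, and the exploration phases of Li et al. (2024) and Ridel and Cohen (2026) also cost at least $S^2A$ episodes. This would cancel the gain. We propose CL-Replay, which has $\kappa$ of order $S^{3/4}+H$ and propagates its $1/n$ bonuses without a model.

**Remark 1 (on the optimality of ID-Sieve and CL-Replay).** Our lower bounds assume $S\ge8$, $A\ge2$ and $H\ge2\log_2S$. Under these conditions, identity testing is settled in all parameters. CL-Replay is optimal up to logarithms in two regimes:

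- in Hellinger distance, when $H\le S^{3/4}$ and $\varepsilon\lesssim S^{-1/8}$;
- in total variation, when $\varepsilon\lesssim\min(S^{-1/4},\sqrt S/H)$.

We do not determine the rate of closeness testing outside these regimes. For $H\le S^{3/4}$, the remaining gap is at most $S^{1/12}$, up to logarithms.

**Contributions.**

- Identity testing: matching upper and lower bounds (Theorems 1 and 2).
- Closeness testing: an upper bound below the cost of learning, and lower bounds (Theorems 3 and 4). In Hellinger distance, the exponents of $S$ for identity testing, closeness testing and learning are $3/2$, $7/4$ and $2$.
- Verification: a test that tolerates the error of a learned model and, when $H\le\sqrt S$, uses about $\sqrt S$ times fewer episodes than the learner (Proposition 1).

| Algorithm | Setting | Upper bound $/\,HSA$ | Lower bound $/\,HSA$ |
|---|---|---|---|
| Learn with RF-Express, then compare | both | $S/\varepsilon^2$ | |
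| ID-Sieve (this work) | identity, either distance | $\frac{\sqrt{S\log(1/\delta)}+\log(1/\delta)}{\varepsilon^2}$ | the same |
| CL-Replay (this work) | closeness, Hellinger | $\frac{S^{3/4}+H}{\varepsilon^2}$ | $\min\big(\frac{S^{3/4}}{\varepsilon^2},\frac{S^{2/3}}{\varepsilon^{8/3}}\big)$ |
| CL-Replay (this work) | closeness, total variation | $\frac{\sqrt S}{\varepsilon^2}+\frac{S^{3/4}+H}{\varepsilon}$ | $\frac{\sqrt S}{\varepsilon^2}+\frac{S^{2/3}}{\varepsilon^{4/3}}$ |

*Table 1: Numbers of episodes. Logarithms are omitted except for ID-Sieve. The first line is for returns rescaled to $[0,1]$.*

## 2 Setting

An episode is a sequence $(s_1,a_1,\dots,s_H,a_H,s_{H+1})$ with $s_1$ fixed. We call $x=(h,s,a)$ a *triple*, write $x_h=(h,s_h,a_h)$, and let $N=HSA$ be the number of triples. An MDP $p$ assigns a next-state distribution $p_x$ to each triple. We write $a\wedge b=\min(a,b)$ and use $C,c$ for positive absolute constants.

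**Testing problem.** A tester chooses a policy for each episode from the data seen so far. It eventually stops, and then accepts or rejects. Its sample complexity is the number of episodes it uses.

**Policies and distances.** Policies may be randomized and history-dependent. Let $P^\pi$ and $Q^\pi$ be the laws of an episode under policy $\pi$ in the MDPs $p$ and $q$. With $\mathrm{Hel}^2(\mu,\nu)=\frac12\sum(\sqrt\mu-\sqrt\nu)^2$, define
$$d_{\mathrm{TV}}(p,q)=\max_\pi \mathrm{TV}(P^\pi,Q^\pi),\qquad d_{\mathrm{Hel}}(p,q)=\max_\pi \mathrm{Hel}(P^\pi,Q^\pi).$$
Let $d_V(p,q)$ be the largest difference between the values of a policy in $p$ and in $q$, over all policies and all rewards $r_h(s,a)\in[0,1]$. Then $d_V/H\le d_{\mathrm{TV}}\le\sqrt2\,d_{\mathrm{Hel}}$.

**Samples.** We attach to each triple $x$ a *stack* of independent draws from $p_x$, whose $i$-th entry is returned at the $i$-th visit. Given everything observed before that entry is returned, the entries $i,i+1,\dots$ are independent with law $p_x$.

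**From transitions to trajectories.** A test cannot certify a Kullback–Leibler divergence, so we use a chain rule for the Hellinger distance. Inequalities of this kind are due to Jayram (2009); see also Foster et al. (2024). Appendix E proves the clipped form that we need.

**Lemma 1.** *Let $g(x)=\mathrm{Hel}^2(p_x,q_x)$. For every policy $\pi$,*
$$\mathrm{Hel}^2(P^\pi,Q^\pi)\le 24\,\mathbb E^\pi_p\Big[1\wedge\sum_{h=1}^H g(x_h)\Big].$$
*By symmetry, the expectation may also be taken under $q$. The same bound holds for history-dependent transitions.*

## 3 Identity testing

In this section, $q$ is known and the episodes are sampled from $p$.

**Definition 1 (identity tester).** A tester is $(\varepsilon,\delta)$-correct for a distance $d$ if it accepts with probability at least $1-\delta$ when $p=q$, and rejects with probability at least $1-\delta$ when $d(p,q)\ge\varepsilon$.

### 3.1 ID-Sieve

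The algorithm maintains a set of suspect triples and shrinks it in stages. We first describe how one triple is examined, and then how the episodes are allocated.

**Testing one transition.** Put $\psi(\ell)=\sqrt{S\ell}+\ell$. The next lemma, proved in Appendix A, is a high-confidence version of the $\chi^2$-versus-Hellinger test of Daskalakis, Kamath and Wright (2018).

**Lemma 2.** *There is an absolute constant $C_0\ge3$ with the following property. Let $\lambda\in\mathbb R_+^S$ and $\ell\ge1$ be known. From independent variables $X_s,X_s'\sim\mathrm{Poi}(\mu_s)$, $s\in[S]$, one can compute $\widehat D$ such that, with probability at least $1-e^{-\ell}$,*
$$\sum_s(\sqrt{\mu_s}-\sqrt{\lambda_s})^2\le\widehat D\le 90\sum_s\frac{(\mu_s-\lambda_s)^2}{\lambda_s}+C_0\psi(\ell).$$

**Allocating the episodes.** Let $d^\pi(x)$ be the probability that $\pi$ visits $x$ in $q$. The vectors $d^\pi$ form a polytope (Puterman, 1994). For a set $B$ of triples reachable in $q$, let $\rho_B$ be a policy maximizing $\sum_{x\in B}\log d^{\rho}(x)$. The first-order condition of this concave program is
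$$\max_\pi\sum_{x\in B}\frac{d^\pi(x)}{d^{\rho_B}(x)}\le|B|.\tag{1}$$
This is the design of Kiefer and Wolfowitz (1960), also used in RL by Li et al. (2024) and Ridel and Cohen (2026).

Let $B_0$ be the set of all triples reachable in $q$. For stage $j=0,1,\dots$, put
$$\ell_j=\log\frac{16\cdot4^j}{\delta},\quad \kappa_j=4C_0\psi(\ell_j),\quad K_j=\Big\lceil\frac{192\cdot2^j\kappa_j|B_j|}{\varepsilon^2}\Big\rceil,\quad \bar n_j(x)=K_j\,d^{\rho_{B_j}}(x).$$

A triple $x\in B_j$ with $\bar n_j(x)\le\kappa_j$ is *cleared* at once. For any other $x\in B_j$, draw two independent sample sizes from $\mathrm{Poi}(\bar n_j(x)/8)$. Form two disjoint samples of these sizes from the first transitions observed at $x$ in stage $j$. Apply Lemma 2 to their histograms, with $\lambda=\bar n_j(x)q_x/8$ and $\ell=\ell_j$. The triple is cleared if there were enough transitions and $\widehat D\le C_0\psi(\ell_j)$.

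> **sampling rule:** in stage $j$, play $\rho_{B_j}$ for $K_j$ episodes, and let $B_{j+1}$ be the triples of $B_j$ that are not cleared
>
> **stopping rule:** stop when $B_{j+1}=\emptyset$ or $|B_{j+1}|>|B_j|/4$
>
> **decision rule:** accept if and only if $B_{j+1}=\emptyset$

The following bounds are proved in Appendices B and D.

**Theorem 1.** *For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, ID-Sieve is $(\varepsilon,\delta)$-correct for $d_{\mathrm{Hel}}$. It always stops after at most*
$$C\,\frac{HSA}{\varepsilon^2}\Big(\sqrt{S\log(1/\delta)}+\log(1/\delta)\Big)$$
*episodes. Running it with $\varepsilon/\sqrt2$ gives the same result for $d_{\mathrm{TV}}$.*

**Theorem 2.** *Let $S\ge8$, $A\ge2$, $H\ge2\log_2S$, $\varepsilon\le1/6$ and $\delta\le1/16$. There is an MDP $q$ for which every $(\varepsilon,\delta)$-correct tester uses at least*
$$c\,\frac{HSA}{\varepsilon^2}\Big(\sqrt{S\log(1/\delta)}+\log(1/\delta)\Big)$$
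*episodes in expectation when $p=q$. This holds even if the tester need only reject those $p$ for which $d_{\mathrm{TV}}\ge\varepsilon$, $d_{\mathrm{Hel}}\ge\varepsilon$ and $d_V\ge H\varepsilon/3$ all hold.*

In particular, testing $p=q$ against a value error $d_V\ge\varepsilon$ takes $\Theta(H^3S^{3/2}A/\varepsilon^2)$ episodes, for constant $\delta$ and $\varepsilon\le H/18$. Reward-free exploration at the same accuracy takes $\widetilde\Theta(H^3S^2A/\varepsilon^2)$.

**What does ID-Sieve optimize?** Equality holds in (1) for $\pi=\rho_B$. Hence $\rho_B$ is an optimal policy for the rewards $1/\bar n(x)$, $x\in B$, generated by its own expected counts. It is a fixed point of exploration with $1/n$ bonuses, and knowing $q$ lets us compute it before collecting data.

### 3.2 Proof sketch

Fix a policy $\pi$ that separates $p$ from $q$, and give each triple the mass $d^\pi(x)g(x)$. By Lemma 1, the total mass is at least $\varepsilon^2/24$. A triple is unlikely to be cleared unless $g(x)\le\kappa_j/\bar n_j(x)$. By (1), all such triples together have mass at most $\kappa_j|B_j|/K_j$. These losses add up to less than the total, so the suspect set never becomes empty.

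We only need most of the mass to survive each stage, so we take no union bound over triples. As in median elimination (Even-Dar et al., 2006), the shrinking suspect set pays for the higher accuracy of later stages.

## 4 Closeness testing

Now neither $p$ nor $q$ is known, and each episode is sampled from one of the two.

**Definition 2 (closeness tester).** A tester is $(\varepsilon,\delta)$-correct if the requirements of Definition 1 hold for all pairs $(p,q)$. Episodes from both MDPs count towards its sample complexity.

### 4.1 CL-Replay

The algorithm explores $p$ for $K\ge2$ episodes and repeats its policies in $q$. Put $L=2\log(3NK/\delta)$ and $\eta=1/(20HL)$, and fix $\kappa\ge20HL^3$.

**Exploration values.** We maintain numbers $W(x)\in[0,1]$, initially equal to $1$. Let $V_h(s)=\max_aW(h,s,a)$ and $V_{H+1}=0$. Each episode in $p$ is greedy with respect to $W$, and $W$ is updated after the episode.

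Consider a triple $x$ at step $h$ that has just been visited for the $n$-th time, with $n\ge2$. Let $f_i$ be the function $V_{h+1}$ that was in force during its $i$-th visit. Let $k=\lfloor\log_2n\rfloor-1$. For $0\le j\le k$, let $\widehat p_j$ be the empirical distribution of the last $2^j$ next states observed at $x$, and put
$$\phi_j=f_{n-2^j+1},\qquad\lambda_j=\eta n/2^j.$$
Writing $\mu f$ for the mean of $f$ under $\mu$, the update is
$$U_n=(1+2\lambda_k)\,\widehat p_k\phi_k-\sum_{j<k}(1-\lambda_j)_+\,\widehat p_j(\phi_{j+1}-\phi_j),\qquad W(x)\leftarrow W(x)\wedge\Big(U_n+\frac{2\kappa}{n}\Big)_+.\tag{2}$$
Let $n(x)$ be the number of visits to $x$ in the $K$ episodes, with the convention $\kappa/0=\infty$. The next lemma is proved in Appendix C.

**Lemma 3.** *With probability at least $1-4NK^2e^{-L}$,*
$$w:=\max_\pi\mathbb E_p^\pi\Big[1\wedge\sum_{h=1}^H\frac{\kappa}{n(x_h)}\Big]\le\frac{30N\kappa L}{K}.$$

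CL-Replay takes $\kappa=40000\,S^{3/4}L+20HL^3$. It compares transitions with the two-sample test of Lemma 5 in Appendix A.

> **sampling rule:** in each round, play the greedy policy once in $p$ and three times in $q$, then update $W$ by (2) using the episode from $p$
>
> **stopping rule:** stop after $K$ rounds
>
> **decision rule:** reject if some triple with $n(x)\ge36L$ has fewer than $n(x)/2$ visits in $q$, or fails the test of Lemma 5 with $n=n(x)$; otherwise accept

The following bounds are proved in Appendices C and D.

**Theorem 3.** *Let $\varepsilon,\delta\in(0,1)$. CL-Replay uses $4K$ episodes. It is $(\varepsilon,\delta)$-correct*

- *for $d_{\mathrm{Hel}}$, if $K\ge CL^4\,HSA\,(S^{3/4}+H)/\varepsilon^2$;*
- *for $d_{\mathrm{TV}}$, if $K\ge CL^4\,HSA\,\big(\sqrt S/\varepsilon^2+(S^{3/4}+H)/\varepsilon\big)$.*

**Theorem 4.** *Let $S,A,H,\delta$ be as in Theorem 2, and let $\varepsilon\le c$. In the worst case, every $(\varepsilon,\delta)$-correct closeness tester needs*

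- *at least $c\,HSA\min(S^{3/4}/\varepsilon^2,\ S^{2/3}/\varepsilon^{8/3})$ episodes for $d_{\mathrm{Hel}}$;*
- *at least $c\,HSA\,(\sqrt S/\varepsilon^2+S^{2/3}/\varepsilon^{4/3})$ episodes for $d_{\mathrm{TV}}$.*

**Bonuses of $1/n$ without a model.** An empirical model applies old samples to a value function that depends on those samples. Protecting against this dependence puts a factor $S$ in the bonus. In (2), every function is averaged only over samples drawn after it was fixed, so scalar concentration suffices.

Model-free methods use the same principle (Jin et al., 2018; Zhang, Ma and Singla, 2020). Our estimator extends the reference-advantage decomposition of Zhang, Zhou and Ji (2020) to all dyadic time scales, in the manner of multilevel Monte Carlo (Giles, 2008). Since the values only decrease, recent differences are small on average and need few samples.

**From testing to verification.** A learned simulator never equals the environment exactly. The same tools give a test that tolerates its statistical error. Define
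$$\chi(p,q)=\max_\pi\mathbb E_p^\pi\Big[1\wedge\sum_h\chi^2(p_{x_h},q_{x_h})\Big],\qquad\chi^2(\mu,\nu)=\sum_s\frac{(\mu_s-\nu_s)^2}{\nu_s}.$$

**Proposition 1.** *Let $\varepsilon,\delta\in(0,1)$. Each of the following can be done with probability at least $1-\delta$.*

1. *From $\widetilde O(HSA(S+H)/\varepsilon^2)$ episodes of $p$, compute $q$ with $\chi(p,q)\le10^{-6}\varepsilon^2$.*
2. *Given any $q$, distinguish $\chi(p,q)\le10^{-6}\varepsilon^2$ from $d_{\mathrm{Hel}}(p,q)\ge\varepsilon$ using $\widetilde O(HSA(\sqrt S+H)/\varepsilon^2)$ episodes of $p$.*

A user can therefore check a model supplied by an untrusted learner without repeating the learner's work. The proof is in Appendix C.

# Appendix

## A Concentration and tests for one transition

### A.1 A multiplicative deviation inequality

**Lemma 4.** *Let $Y_1,\dots,Y_m\in[0,1]$ be adapted, with conditional means $\mu_i$, and let $\lambda\in(0,1]$. With probability at least $1-2e^{-L}$,*
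$$\Big|\sum_i(Y_i-\mu_i)\Big|\le\lambda\sum_i\mu_i+\frac L\lambda.$$

*Proof.* We have $e^z\le1+z+z^2$ on $[-1,1]$, and the conditional variance of $Y_i$ is at most $\mu_i$. So $\exp\big(\pm\lambda\sum(Y_i-\mu_i)-\lambda^2\sum\mu_i\big)$ has mean at most $1$. Apply Markov's inequality. ∎

Suppose the variables are i.i.d., with mean $\mu$ and empirical mean $\widehat\mu$, and put $b=L/(\lambda m)$. The inequality of Lemma 4 implies
$$(1-2\lambda)\mu-b\le(1-\lambda)_+\widehat\mu\le\mu+b,\tag{3}$$
$$\mu-2b\le(1+2\lambda)\widehat\mu\le(1+4\lambda)\mu+2b\qquad\text{if }\lambda\le1/2.\tag{4}$$
For $\lambda>1$, (3) holds trivially.

### A.2 Proof of Lemma 2

Write $\psi=\psi(\ell)$ and $t=\ell/\psi\le1$, so that $St\le\psi$. Let $F(\mu)=\mathbb E\sqrt{\mathrm{Poi}(\mu)}$ and $G(\mu)=1-e^{-\mu}$. Define
$$Z_1=\sum_s\big(\sqrt{X_s}-F(\lambda_s)\big)\big(\sqrt{X'_s}-F(\lambda_s)\big),\qquad Z_2=\sum_s\frac{\big(\mathbb 1_{X_s\ge1}-G(\lambda_s)\big)\big(\mathbb 1_{X'_s\ge1}-G(\lambda_s)\big)}{G(\lambda_s)+t}.$$
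Their means are $M_1=\sum_s\alpha_s$ and $M_2=\sum_s\beta_s$, where
$$\alpha_s=(F(\mu_s)-F(\lambda_s))^2,\qquad\beta_s=\frac{(G(\mu_s)-G(\lambda_s))^2}{G(\lambda_s)+t}.$$
Put $Z=Z_1+Z_2$ and $M=M_1+M_2$.

**Step 1: Deviations.** The Poisson Chernoff bound gives $\mathbb P(|\sqrt{X_s}-\sqrt{\mu_s}|\ge u)\le2e^{-u^2}$. So $\xi_s=\sqrt{X_s}-F(\mu_s)$ and its copy $\xi_s'$ are centered and sub-Gaussian, with an absolute constant. We have
$$Z_1-M_1=\sum_s(F(\mu_s)-F(\lambda_s))(\xi_s+\xi_s')+\sum_s\xi_s\xi_s'.$$
The first sum is sub-Gaussian, and the second is a sum of independent centered sub-exponential variables. Hence $|Z_1-M_1|\le C(\sqrt{\ell M_1}+\psi)$ with probability at least $1-e^{-\ell}/2$.

Each term of $Z_2$ is bounded by $1/t$. Moreover,
$$\mathbb E(\mathbb 1_{X_s\ge1}-G(\lambda_s))^2\le G(\lambda_s)+2|G(\mu_s)-G(\lambda_s)|,$$
so the $s$-th term has second moment at most $2+8\beta_s/t$. Since $\ell/t=\psi$, Bernstein's inequality gives $|Z_2-M_2|\le C(\sqrt{\psi M_2}+\psi)$ with probability at least $1-e^{-\ell}/2$.

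Therefore, for an absolute constant $C_1\ge1$, with probability at least $1-e^{-\ell}$,
$$|Z-M|\le M/2+C_1\psi.\tag{5}$$

**Step 2: Lower bound on $M$.** Let $D_s=(\sqrt{\mu_s}-\sqrt{\lambda_s})^2$ and $m_s=\max(\mu_s,\lambda_s)$. For $X\sim\mathrm{Poi}(\mu)$, Jensen's inequality gives
$$F'(\mu)=\mathbb E[\sqrt{X+1}-\sqrt X]\ge\frac1{2\sqrt{\mu+1}}.$$
There are three cases.

- If $m_s\ge1$, then $\alpha_s\ge(\sqrt{\mu_s+1}-\sqrt{\lambda_s+1})^2\ge D_s/9$.
- If $t\le m_s<1$, then $\beta_s\ge(\mu_s-\lambda_s)^2/(2e^2m_s)\ge D_s/15$.
- If $m_s<t$, then $D_s\le t$.

Hence $\sum_sD_s\le15M+\psi$.

**Step 3: Upper bound on $M$.** The function $F$ is concave and nondecreasing, with $F(0)=0$. Thus $|F(\mu)-F(\lambda)|\le|\mu-\lambda|F(\lambda)/\lambda$, and the same holds for $G$. Using $F(\lambda)\le\sqrt\lambda$ and $G(\lambda)\le\lambda$, we get $M\le2\sum_s(\mu_s-\lambda_s)^2/\lambda_s$.

**Conclusion.** By (5), the statistic $\widehat D=30Z+(30C_1+1)\psi$ satisfies both inequalities with $C_0=60C_1+1$. ∎

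### A.3 A two-sample test

We use the statistic of Chan et al. (2014), with the following guarantee. Put $\theta=1000\sqrt S$.

**Lemma 5.** *Let $L\ge1$, $n\ge36L$ and $u=36L/n$. There is a test that uses at most $n/2$ samples from each of two distributions $\mu,\nu$ on $S$ points and, with error at most $e^{-L}$, distinguishes $\mu=\nu$ from*
$$\sum_s\frac{(\mu_s-\nu_s)^2}{\mu_s+\nu_s+u}\ge\theta u.$$

*Proof.* Let $J=\lceil8L\rceil$ and $m=n/(4J)$, so that $1/m\le u$. Take $\mathrm{Poi}(m)$ samples from each distribution, with histograms $X$ and $Y$. Let $T=\sum_sT_s$, where
$$T_s=\frac{(X_s-Y_s)^2-X_s-Y_s}{X_s+Y_s},\qquad 0/0=0.$$

Put $z_s=m(\mu_s+\nu_s)$ and $r_s=(\mu_s-\nu_s)/(\mu_s+\nu_s)$. Given $X_s+Y_s=i\ge1$, we have $T_s=\frac2i\sum_{a<b}\sigma_a\sigma_b$ for $i$ independent signs of mean $r_s$. Its conditional mean is $(i-1)r_s^2$, and its conditional variance is at most $2+4ir_s^2$. Averaging over $i\sim\mathrm{Poi}(z_s)$ gives
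$$\mathbb ET_s=r_s^2(z_s-1+e^{-z_s})\ge\frac{r_s^2z_s^2}{2+z_s},\qquad\mathrm{Var}\,T_s\le2+5z_sr_s^2.$$
Let $\Xi=\sum_sr_s^2z_s^2/(1+z_s)$. Since $z\le1+2z^2/(1+z)$, we obtain $\mathbb ET\ge\Xi/2$ and $\mathrm{Var}\,T\le7S+10\,\Xi$.

If $\mu=\nu$, then $\mathbb ET=0$ and $\mathrm{Var}\,T\le2S$. Under the alternative, $\Xi\ge m\theta u\ge\theta$. By Chebyshev's inequality, rejecting when $T>5\sqrt S$ errs with probability at most $0.08$ in both cases.

Take the majority of $J$ repetitions, and answer arbitrarily if they require more than $n/2$ samples from either distribution. The error is at most $e^{-0.35J}+2e^{-n/12}\le e^{-L}$. ∎

## B Proof of the identity testing result

*Proof of Theorem 1.* We use new stacks in each stage and condition on the earlier stages. Computed on the stack of $x$, the two histograms have independent Poisson coordinates with means $\bar n_j(x)p_x/8$. So Lemma 2 applies to them, whether or not enough entries are actually revealed.

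**Step 1: Sample complexity.** If stage $j$ is run, then $1\le|B_j|\le N4^{-j}$, so the algorithm stops. Since $\kappa_j\le C(j+1)\psi(\log(1/\delta))$,
$$\sum_jK_j\le\frac{CN\psi(\log(1/\delta))}{\varepsilon^2}\sum_{j\ge0}(j+1)2^{-j}.$$

**Step 2: The case $p=q$.** Let $x\in B_j$ have $\bar n=\bar n_j(x)>\kappa_j\ge12\ell_j$. It is cleared unless one of three events occurs.

- Its number of visits, which is binomial with mean $\bar n$, is below $\bar n/2$. This has probability at most $e^{-\bar n/8}$.
- The two Poisson sample sizes sum to more than $\bar n/2$. This has probability at most $e^{-\bar n/12}$.
- The conclusion of Lemma 2 fails. This has probability at most $e^{-\ell_j}$.

Thus $\mathbb E|B_{j+1}|\le3e^{-\ell_j}|B_j|$. By Markov's inequality, the algorithm rejects with probability at most $\sum_j12e^{-\ell_j}=\delta$.

**Step 3: The case $d_{\mathrm{Hel}}(p,q)\ge\varepsilon$.** Fix $\pi$ with $\mathrm{Hel}(P^\pi,Q^\pi)\ge\varepsilon$, and give $x$ the mass $d^\pi(x)g(x)$. By Lemma 1 under $q$, the total mass $M$ of $B_0$ is at least $\varepsilon^2/24$.

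Call $x\in B_j$ *faint* if $\bar n_j(x)g(x)\le\kappa_j$. By (1), the faint triples have total mass at most
$$\sum_{x\in B_j}d^\pi(x)\frac{\kappa_j}{\bar n_j(x)}\le\frac{\kappa_j|B_j|}{K_j}\le\frac{2^{-j}M}{8}.$$

If $x$ is not faint, then $\bar n_j(x)>\kappa_j$ because $g\le1$, so $x$ is not cleared at once. For this triple, the left-hand side in Lemma 2 equals $\bar n_j(x)g(x)/4>C_0\psi(\ell_j)$. It is therefore cleared with probability at most $e^{-\ell_j}$. By Markov's inequality, the cleared triples that are not faint have mass at most $2^{-j}M/8$, except with probability $8\cdot2^je^{-\ell_j}$.

These exceptional probabilities sum to $\delta$. Otherwise, the mass cleared over all stages is at most $M/2$. The suspect set is then never empty, and the algorithm rejects. ∎

## C Proofs of the closeness testing results

### C.1 Proof of Lemma 3

Let $W^t$ and $V^t$ be the values after episode $t$. They are nonincreasing in $t$, so $f_1\ge f_2\ge\cdots$ for every triple. Put $v_i=p_xf_i$. Note that $L\ge2+\log_2K$.

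**Step 1: Concentration event.** Fix $x$ and $n$. The function $\phi_k$ is determined before the last $2^k$ samples are drawn. For $j<k$, the function $\phi_{j+1}-\phi_j$ takes values in $[0,1]$ and is determined before the last $2^j$ samples are drawn.

We apply (4) to the former and (3) to the latter, on the stack of $x$, with parameters $\lambda_k\le4\eta$ and $\lambda_j$. In each case $b=L/(\eta n)$, and $(k+2)b\le\kappa/n$. Since $f_n=\phi_k-\sum_{j<k}(\phi_{j+1}-\phi_j)$, we get
$$v_n-\frac\kappa n\le U_n\le v_n+16\eta\,v_{n-2^k+1}+2\sum_{j<k}\lambda_j\big(v_{n-2^{j+1}+1}-v_{n-2^j+1}\big)+\frac\kappa n.\tag{6}$$

Let $\Sigma_h=\sum_{t=1}^KV_h^{t-1}(s_h^t)$. Lemma 4 with $\lambda=1/(H+1)$ gives
$$\sum_{t=1}^Kp_{x_h^t}V_{h+1}^{t-1}\le\Big(1+\frac1H\Big)\Sigma_{h+1}+4HL.\tag{7}$$
Over all $x,n,j$ and $h$, we have used Lemma 4 at most $NK^2+H$ times. So (6) and (7) hold simultaneously with the stated probability. We work on this event.

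**Step 2: Optimism.** By the lower bound in (6) and monotonicity, every triple $x$ at step $h$ satisfies
$$W^K(x)\ge1\wedge\Big(\frac{\kappa}{n(x)}+p_xV^K_{h+1}\Big).$$
This includes the case $n(x)\le1$, where $W^K(x)=1$.

For $a\ge0$ and a random variable $Y\ge0$, we have $\mathbb E[1\wedge(a+Y)]\le1\wedge(a+\mathbb E[1\wedge Y])$. Backward induction on $h$ therefore gives
$$w\le V_1^K(s_1)\le\Sigma_1/K.$$

**Step 3: Summing over the visits to one triple.** Let $m=n(x)$. In (6), we have $2^k\le n/2$, so
$$\sum_{n=2}^mv_{n-2^k+1}\le\sum_{n=2}^mv_{\lceil n/2\rceil}\le2\sum_{i=1}^mv_i.$$

Now fix $j$. For each $n$ with $j<k$, write the $j$-th difference in (6) as
$$\sum_{i=n-2^{j+1}+1}^{n-2^j}(v_i-v_{i+1}).$$
Each index $i$ appears for at most $2^j$ values of $n$, and all of them satisfy $n\le2i$. Since $\lambda_j=\eta n/2^j$, summation by parts gives
$$\sum_n\lambda_j\big(v_{n-2^{j+1}+1}-v_{n-2^j+1}\big)\le2\eta\sum_{i<m}i(v_i-v_{i+1})\le2\eta\sum_{i=1}^mv_i.$$

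There are at most $L$ values of $j$, and $32\eta+4\eta L\le20\eta L=1/H$. Hence
$$\sum_{n=2}^m\Big(U_n+\frac{2\kappa}n\Big)\le\Big(1+\frac1H\Big)\sum_{i=1}^mv_i+3\kappa L.\tag{8}$$
All terms on the left are nonnegative by (6).

**Step 4: Summing over the steps.** The policy is greedy, so $\Sigma_h=\sum_tW^{t-1}(x_h^t)$. The value of $W(x)$ is at most $1$ during its first two visits, and at most $U_n+2\kappa/n$ during visit $n+1\ge3$. Summing (8) over the $SA$ triples of step $h$ and using (7),
$$\Sigma_h\le\Big(1+\frac1H\Big)^2\Sigma_{h+1}+SA(2+3\kappa L)+8HL\le\Big(1+\frac1H\Big)^2\Sigma_{h+1}+4SA\kappa L.$$
Since $\Sigma_{H+1}=0$, we conclude that $\Sigma_1\le4e^2N\kappa L\le30N\kappa L$. ∎

### C.2 Proof of Theorem 3

For every $x$ and every integer $n\in[36L,K]$, run the test of Lemma 5 on the first entries of the two stacks of $x$. With probability at least $1-NKe^{-L}$, none of these tests errs. We assume this, together with the conclusion of Lemma 3.

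**Step 1: The case $p=q$.** Let $n'(x)$ be the number of visits to $x$ in $q$. Suppose the policy of a round visits $x$ with probability $d$. That round multiplies $e^{n(x)-n'(x)}$ by a factor whose conditional mean is
$$\big(1+(e-1)d\big)\big(1-(1-e^{-1})d\big)^3\le1.$$
By Markov's inequality, $n'(x)\ge n(x)-L$ for all $x$, except with probability $Ne^{-L}$. The algorithm then accepts. All the failure probabilities so far sum to at most $6NK^2e^{-L}\le\delta$.

**Step 2: What acceptance certifies.** Now let $p,q$ be arbitrary, and suppose that the algorithm accepts. Take a triple with $n=n(x)\ge1$, and put $u=36L/n$, $\mu=p_x$ and $\nu=q_x$. Then
$$\sum_s\frac{(\mu_s-\nu_s)^2}{\mu_s+\nu_s+u}\le\theta u.$$
For $n\ge36L$, this follows from the test. For smaller $n$, it holds because the left-hand side is at most $2$.

Call $s$ *light* if $\mu_s+\nu_s\le u$, and *heavy* otherwise. Using the Cauchy–Schwarz inequality for the light states,
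$$\sum_{\text{heavy}}(\sqrt{\mu_s}-\sqrt{\nu_s})^2\le2\theta u,\qquad\sum_{\text{light}}|\mu_s-\nu_s|\le u\sqrt{2S\theta}\le45S^{3/4}u.\tag{9}$$

**Step 3: Hellinger distance.** By (9), $g(x)\le1023\,S^{3/4}u\le\kappa/n(x)$. This also holds when $n(x)=0$. Lemmas 1 and 3 give
$$d_{\mathrm{Hel}}^2(p,q)\le24w\le\frac{720N\kappa L}{K},$$
which is less than $\varepsilon^2$ for the stated $K$.

**Step 4: Total variation.** Fix $\pi$, and let $\Lambda=1\wedge\sum_h\kappa/n(x_h)$, so that $\mathbb E_p^\pi\Lambda\le w$. We *stop* an episode as soon as the running sum of $\kappa/n(x_h)$ exceeds $1$, replacing that transition and all later ones by a move to a fixed state. The other transitions are called *executed*.

Stopping does not change $\Lambda$, and the executed transitions satisfy $\sum\kappa/n(x_h)\le\Lambda$. The stopped laws $\bar P,\bar Q$ agree with $P^\pi,Q^\pi$ on episodes that are not stopped, so
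$$\mathrm{TV}(P^\pi,Q^\pi)\le w+\mathrm{TV}(\bar P,\bar Q).$$

An executed triple has $n\ge\kappa$. For such a triple, replace both $\mu_s$ and $\nu_s$ by $\mu_s\wedge\nu_s$ on the light states. By (9), each distribution loses mass at most $\kappa/(2n)\le1/2$. Normalize the results to obtain $p'_x$ and $q'_x$. They are within $\kappa/(2n)$ of $p_x$ and $q_x$ in total variation.

Apply the inequality
$$\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|^2\le\frac{\|a-b\|^2}{\|a\|\,\|b\|}$$
to the square roots of the two unnormalized vectors. With (9), it gives $\mathrm{Hel}^2(p'_x,q'_x)\le2\theta u=72\theta L/n$.

Let $\bar P',\bar Q'$ be the stopped laws under $p',q'$. We bound the three successive distances.

- Coupling step by step gives $\mathrm{TV}(\bar P,\bar P')\le w/2$. Hence $\mathbb E_{\bar P'}\Lambda\le3w/2$.
- Lemma 1 gives $\mathrm{Hel}^2(\bar P',\bar Q')\le24\cdot(72\theta L/\kappa)\cdot(3w/2)$. Hence $\mathrm{TV}(\bar P',\bar Q')\le z:=72\sqrt{\theta Lw/\kappa}$.
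- Coupling again gives $\mathrm{TV}(\bar Q',\bar Q)\le\frac12\mathbb E_{\bar Q'}\Lambda\le3w/4+z/2$.

Adding these bounds and using Lemma 3,
$$d_{\mathrm{TV}}(p,q)\le\frac94w+108\sqrt{\frac{\theta Lw}{\kappa}}\le C\,\frac{N\kappa L}{K}+C\sqrt{\frac{N\sqrt S\,L^2}{K}}.$$
This is less than $\varepsilon$ for the stated $K$. ∎

### C.3 Proof of Proposition 1

In both parts, we explore $p$ by (2), with $K$ large enough that Lemma 3 gives $w\le10^{-6}\varepsilon^2$.

**Part 1.** Take $\kappa=CSL+20HL^3$. For a triple with $n$ visits and next-state counts $n_s$, let $q_x(s)=(n_s+L)/(n+SL)$. Write $\mu=p_x$.

By Bernstein's inequality, $|n_s-n\mu_s|\le\sqrt{2n\mu_sL}+L$ for all $x$, $s$ and $n\le K$, except with probability $2NSKe^{-L}$. This implies $n_s+L\ge(n\mu_s+L)/9$. Hence
$$\chi^2(p_x,q_x)=\sum_s\frac{\big((n+SL)\mu_s-n_s-L\big)^2}{(n+SL)(n_s+L)}\le C\sum_s\frac{L+S^2L^2\mu_s/n}{n+SL}=\frac{CSL}{n}\le\frac\kappa n.$$
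Therefore $\chi(p,q)\le w$.

**Part 2.** Take $\kappa=2C_0\psi(L)+20HL^3$. For a triple with $n\ge6L$ visits, apply Lemma 2 to two samples of size $\mathrm{Poi}(n/4)$, with $\lambda=nq_x/4$ and $\ell=L$. Put $\widehat g(x)=2\widehat D/n$. For the other triples, put $\widehat g(x)=1$.

The two samples need more than $n$ entries with probability at most $e^{-n/6}\le e^{-L}$. By a union bound over $x$ and $n$, except with probability $2NKe^{-L}$,
$$g(x)\le\widehat g(x)\le45\chi^2(p_x,q_x)+\kappa/n(x)\qquad\text{for all }x.$$

Let $\Phi=1\wedge\sum_h\widehat g(x_h)$, and accept if $\max_\pi\mathbb E_q^\pi\Phi<\varepsilon^2/24$. This requires no further episodes, since $q$ is known. By Lemma 1, acceptance implies $d_{\mathrm{Hel}}(p,q)<\varepsilon$.

Conversely, the pointwise inequality $Q\le2P+2(\sqrt P-\sqrt Q)^2$ and Lemma 1 give
$$\mathbb E_q^\pi\Phi\le2\,\mathbb E_p^\pi\Phi+4\,\mathrm{Hel}^2(P^\pi,Q^\pi)\le98\,\mathbb E_p^\pi\Phi\le98\big(45\chi(p,q)+w\big).$$
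This is below $\varepsilon^2/24$ when $\chi(p,q)\le10^{-6}\varepsilon^2$.

In each part, the failure probabilities sum to at most $\delta$. ∎

## D Proofs of the lower bounds

### D.1 The hard MDPs

We adapt the construction of Domingues et al. (2021). Choose $D$ with $S/8<2^D\le S/4$, and let $k=\lfloor S/4\rfloor$. The MDP has an initial waiting state, a complete binary tree of depth $D$, and $2k$ absorbing *outcome* states. Any remaining states are unreachable.

In the waiting state, the first action stays and the others move to the root. At an internal node, the first action moves left and the others move right. From a leaf, every action leads to a random outcome state, which is uniform unless specified otherwise.

Call a triple *special* if its state is a leaf and $D+2\le h\le3H/4$. Since $D+2\le H/2$, there are $N'\ge HSA/32$ special triples. Each is reached with probability one by some policy, and each episode visits at most one of them.

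### D.2 Proof of Theorem 2

Let $q$ be the MDP above, and let $K$ be the expected number of episodes when $p=q$. Some special triple $x$ is then visited at most $K/N'$ times in expectation. Put $m=\lfloor4K/N'\rfloor$.

Let $E$ be the event that the tester accepts after at most $m$ visits to $x$. When $p=q$, it has probability at least $1-\delta-1/4\ge1/2$.

**Step 1: Alternatives.** Following Paninski (2008), group the outcome states into $k$ pairs, and draw independent uniform signs $\sigma_1,\dots,\sigma_k$. Let $\gamma=3\varepsilon\le1/2$. Change only $p_x$, giving the two states of pair $i$ the probabilities $(1\pm\gamma\sigma_i)/(2k)$.

A policy that reaches $x$ shows that $d_{\mathrm{TV}}\ge\gamma/2$ and $d^2_{\mathrm{Hel}}\ge\gamma^2/8$. Rewarding the outcome states whose probability has increased shows that $d_V\ge H\gamma/8$. So $E$ has probability at most $\delta$ under each alternative.

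The event $E$ depends on the stack of $x$ only through its first $m$ entries. Let $I$ be the Kullback–Leibler divergence of the null law of these entries from their law under the mixture of alternatives. By data processing,
$$I\ge\tfrac12\log(1/\delta)-\log2\ge\tfrac14\log(1/\delta).\tag{10}$$

**Step 2: Upper bound on $I$.** Let $a=\operatorname{artanh}\gamma\le4\varepsilon$. Let $m_i$ be the number of entries in pair $i$, and let $\Delta_i$ be the difference between the counts of its two states. The likelihood ratio of the mixture to the null is $\prod_i\cosh(a\Delta_i)/(\cosh a)^{m_i}$. Therefore, with expectations under the null,
$$I=\sum_i\mathbb E\big[m_i\log\cosh a-\log\cosh(a\Delta_i)\big].$$

We use $z^2/2-z^4/12\le\log\cosh z\le z^2/2$. Since $\log\cosh\ge0$, we first get $I\le ma^2/2$.

Next, condition on $m_i$. The $i$-th term vanishes if $m_i\le1$. Otherwise, $\mathbb E\Delta_i^2=m_i$ and $\mathbb E\Delta_i^4\le3m_i^2$, so the term is at most $a^4m_i^2/4\le a^4m_i(m_i-1)/2$. Summing over $i$ gives $I\le a^4m^2/(2k)$.

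**Conclusion.** Combining both bounds with (10),
$$ma^2\ge\max\Big(\tfrac12\log(1/\delta),\ \sqrt{\tfrac k2\log(1/\delta)}\Big).$$
The theorem follows from $K\ge N'm/4$. ∎

### D.3 Proof of Theorem 4

We use two published lower bounds. They concern deciding, with error at most $1/3$, whether two unknown distributions on $n$ points are equal or at distance at least $\varepsilon$, for $\varepsilon$ below an absolute constant.

- In total variation, this takes $\Omega(\sqrt n/\varepsilon^2+n^{2/3}/\varepsilon^{4/3})$ samples (Chan et al., 2014).
- In Hellinger distance, this takes $\Omega\big(\min(n^{3/4}/\varepsilon^2,\ n^{2/3}/\varepsilon^{8/3})\big)$ samples (Diakonikolas and Kane, 2016).

Suppose that an MDP tester uses at most $K$ episodes, and put $m=\lfloor4K/N'\rfloor$. It suffices to construct a test for two distributions on $2k$ points that uses $m$ samples from each and has error below $1/3$.

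First fix a finitely supported prior $\Pi$ on pairs of equal distributions. Place the unknown pair at a uniformly random special triple, as $(p_x,q_x)$. Give the other special triples independent pairs drawn from $\Pi$. Simulate the MDP tester and return its answer, except that we reject if it asks for more than $m$ samples at the chosen triple.

If the unknown pair is $\varepsilon$-far, so are the two MDPs, and the error is at most $\delta$. If the unknown pair is drawn from $\Pi$, the chosen position is independent of the two MDPs. It is then visited at most $K/N'$ times in expectation, so the average error is at most $\delta+1/4\le5/16$.

Taking $\Pi$ to be the null part of an arbitrary finitely supported prior on equal and $\varepsilon$-far pairs, we see that every such prior admits a test of Bayes error at most $5/16$. Randomized tests on $2m$ samples form a compact convex set, and the error is affine in the test. By the minimax theorem, a single test has error at most $5/16<1/3$ on all these pairs. The cited bounds therefore apply to $m$, and $K\ge N'm/4$. ∎

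## E Technical lemma: the clipped chain rule

*Proof of Lemma 1.* All expectations are under $P^\pi$. Let $g_h$ be the squared Hellinger distance between the two transitions at step $h$, and let
$$r_h=\sqrt{q_{x_h}(s_{h+1})/p_{x_h}(s_{h+1})}.$$
Given the history up to $a_h$, the variable $r_h$ has mean $1-g_h$ and second moment at most $1$. Nothing below uses the Markov property.

Put $G_h=\sum_{l\le h}g_l$ and $\tau=\max\{h\in\{0,\dots,H\}:G_h\le1/2\}$. The event $\{\tau\ge h\}$ is determined before $s_{h+1}$ is drawn. Hence
$$R=\prod_{h\le\tau}r_h\qquad\text{and}\qquad Z=\prod_{h\le\tau}(1-g_h)$$
satisfy $\mathbb E[R/Z]=1$ and $\mathbb ER^2\le1$. Moreover, $Z\ge1-G_\tau\ge1/2$.

Let $Y=1/Z-\mathbb 1_{\tau=H}\in[0,2]$. If $\tau=H$, then $Y\le2G_H$. If $\tau<H$, then $G_H>1/2$. In both cases, $Y\le4(1\wedge G_H)$. Furthermore,
$$\mathrm{Hel}^2(P^\pi,Q^\pi)=1-\mathbb E\prod_{h\le H}r_h\le y:=1-\mathbb E[R\,\mathbb 1_{\tau=H}]=\mathbb E[RY].$$

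We have $\mathbb E(R-1)^2\le2(1-\mathbb ER)\le2y$ and $\mathbb EY^2\le2\,\mathbb EY$. By the Cauchy–Schwarz inequality,
$$y=\mathbb EY+\mathbb E[(R-1)Y]\le\mathbb EY+2\sqrt{y\,\mathbb EY}.$$
Solving this inequality gives $y\le(1+\sqrt2)^2\,\mathbb EY\le24\,\mathbb E[1\wedge G_H]$. ∎
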